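# On the flow graphs for which local search is no worse than average

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel and Zissimopoulos proved that the 2-exchange local minima of a symmetric Quadratic Assignment Problem cost no more than average when the flow matrix has constant row sums. We determine how far this hypothesis can be weakened, asymptotically, for sparse unweighted flow graphs. Suppose that the maximum degree is $o(\sqrt n)$ and at most a constant times the average degree. Then all local minima cost at most $1+o(1)$ times the average, for all distances in $[1,2]$, if and only if every tree with an odd number of edges has vanishing density in the centered flow matrix. The condition $o(\sqrt n)$ cannot be relaxed to $O(\sqrt n)$. For bounded degrees the criterion reduces to finitely many explicit patterns, and it forces the average degree to approach the integers. Among trees of bounded degree, only those which look almost everywhere like a path or like a comb satisfy it.

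*Keywords:* Local search; Quadratic assignment problem; Lower bound; Fractional isomorphism

## 1. Introduction

A basic test of a local search algorithm is to compare the cost $C_{\rm loc}$ of its local minima with the average cost $C_{\rm AV}$ of all solutions. Grover [8] obtained $C_{\rm loc}\le C_{\rm AV}$ for several problems, including the symmetric traveling salesman and graph bipartitioning problems. Angel and Zissimopoulos [1] bounded $C_{\rm loc}/C_{\rm AV}$ for the symmetric Quadratic Assignment Problem (QAP) in terms of the row sums of its two matrices. Their bound equals $1$ when the flow matrix has constant row sums, which explains these two cases. They concluded by proposing to rank the special cases of the QAP by the quality of their local minima.

Later work gave average-cost guarantees for further traveling salesman neighborhoods [10] and split the QAP cost into three elementary components [3]. Barvinok and Stephen [2] showed that constant row sums also govern the distribution of costs around an optimum. Local minima worse than average are known for related problems, such as the bipartite QAP [4]. We know of no characterization of the flow matrices for which the guarantee holds.

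We give an asymptotic characterization for sparse flow graphs whose maximum degree is within a constant factor of their average degree. Regularity is not necessary. It is replaced by a symmetry between the centered flow matrix and its negative. When this symmetry fails, there are metric instances with local minima worse than average by a constant factor. Section 2 states and proves these results. Section 3 treats spanning trees and gives explicit bad instances for binary trees and for linear arrangement.

## 2. The Quadratic Assignment Problem

Let $F=(f_{ij})$ and $D=(d_{ij})$ be nonnegative symmetric $n\times n$ matrices with zero diagonal. The cost of a permutation $\pi$ is
$$C(\pi)=\sum_{i<j}f_{ij}d_{\pi(i)\pi(j)}.$$
A *local minimum* is a permutation which no exchange of two values improves. Every local minimum is a possible output of deepest local search.

We write $s(M)$ for the sum of the entries of a matrix $M$, and $|M|$ for the sum of their absolute values. The all-ones vector and matrix are $\mathbf 1$ and $J$. The row sums of $F$ are $F_i$, their maximum is $\Delta$, and their mean is $\theta>0$. We put
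$$m=n\theta/2,\qquad W=F/\theta,\qquad E=J/n,\qquad A=W-E.$$
Then $C_{\rm AV}=\theta s(D)/(2(n-1))$, and Theorem 1 of [1] implies $C_{\rm loc}\le(\Delta/\theta)C_{\rm AV}$.

Except in Section 3.2, $F$ is the adjacency matrix of a graph with $m\ge1$ edges. In a *sequence* of graphs, $n$ tends to infinity, and we usually omit the index.

The *excess* $\gamma(F)$ is the maximum of $(C_{\rm loc}-C_{\rm AV})/m$ over all $D$ with entries in $[0,1]$ and all local minima. Adding $1$ to all distances adds $m$ to all costs. Therefore:

- some metric with distances in $[1,2]$ has a local minimum with $C_{\rm loc}\ge(1+\gamma(F)/2)\,C_{\rm AV}$;
- for distances in $[1,L]$, every local minimum has $C_{\rm loc}\le(1+(L-1)\gamma(F))\,C_{\rm AV}$.

So $\gamma(F)\to0$ means exactly that $C_{\rm loc}\le(1+o(1))C_{\rm AV}$, uniformly over distances in $[1,2]$.

The *centered density* of a tree $T$ is
$$t(T,F)=\frac1n\sum_{\psi:V(T)\to\{1,\dots,n\}}\ \prod_{xy\text{ edge of }T}A_{\psi(x)\psi(y)}.$$
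For the star $K_{1,k}$ it equals $\frac1n\sum_i(F_i/\theta-1)^k$. We call $T$ *odd* if its number $e(T)$ of edges is odd.

**Theorem 1.** *Consider a sequence of graphs with $\Delta\le\kappa\theta$, where $\kappa$ is fixed.*

(a) *If $t(T,F)\to0$ for every odd tree $T$, then $\gamma(F)\to0$.*

(b) *If $\Delta=o(\sqrt n)$ and $\gamma(F)\to0$, then $t(T,F)\to0$ for every odd tree $T$.*

For bounded degrees we can list the graphs concerned. A *mirror pattern* consists of a finite set $\mathcal I$, an involution $a\mapsto a'$ of $\mathcal I$, positive integers $w_a=w_{a'}$, and nonnegative integers $q_{ab}$, such that
$$w_aq_{ab}=w_bq_{ba},\qquad q_{ab}+q_{a'b'}=2w_b\qquad(a,b\in\mathcal I).$$
Its *degree* is $w=\sum_aw_a$. There are finitely many patterns of each degree.

A graph *realizes the pattern with error $\varepsilon$* if its vertices can be partitioned into classes $V_a$ such that:

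- $|V_a|$ differs from $nw_a/w$ by at most $\varepsilon n$;
- with at most $\varepsilon n$ exceptions in all, each vertex of $V_a$ has exactly $q_{ab}$ neighbors in $V_b$, for every $b$.

The degrees prescribed on $V_a$ and $V_{a'}$ add up to $2w$, so an exact realization has average degree $w$. Patterns with one class describe regular graphs.

**Theorem 2.** *Let $F$ be a spanning subgraph of an exact realization of a mirror pattern of degree $w$, and let $w_*=\min_aw_a$. For every nonnegative $D$, every local minimum satisfies*
$$C_{\rm loc}\le\frac w\theta\cdot\frac{n-1}{n-w/w_*}\,C_{\rm AV}.$$

For a regular graph with its one-class pattern, this is the inequality $C_{\rm loc}\le C_{\rm AV}$ of [1].

**Theorem 3.** *Consider a sequence of graphs with $\Delta\le\Delta_0$, where $\Delta_0$ is fixed. Then $\gamma(F)\to0$ if and only if each graph realizes some mirror pattern of degree at most $\Delta_0$, with errors tending to $0$.*

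**Corollary 1.** *For all $\Delta_0$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $n$ is large enough, $\Delta\le\Delta_0$, and $\theta$ is at distance at least $\varepsilon$ from every positive integer, then some metric with distances in $[1,2]$ has a local minimum with $C_{\rm loc}\ge(1+\delta)C_{\rm AV}$.*

These statements are related to fractional isomorphism. Two graphs are intertwined by a doubly stochastic matrix if and only if they have a common equitable partition [11], and if and only if they have the same tree homomorphism counts [5, 6]. Grebík and Rocha [7] extended this to graphons. Our criterion says that $A$ and $-A$ have asymptotically the same tree densities. The use of tree functions and of the Stone–Weierstrass theorem in Lemma 2 is adapted from [7].

The proof in [1] averages over all exchanges with equal weights. We begin by allowing arbitrary weights. After relabeling the locations, the local minimum under study is the identity. Let $F^{ij}$ be $F$ with vertices $i$ and $j$ exchanged, and let $X^{ij}=F^{ij}-F$. This exchange changes the cost by
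$$\delta_{ij}=\frac12\sum_{k,l}X^{ij}_{kl}d_{kl}=\sum_{k\ne i,j}(f_{ik}-f_{jk})(d_{jk}-d_{ik}).\tag{1}$$

A *weighting* is a nonnegative symmetric matrix $\Lambda=(\lambda_{ij})$. Let $r_i$ be its row sums and $R=\operatorname{diag}(r_i)$. For $i\ne k$, the $(i,k)$ entry of $X=\sum_{x<y}\lambda_{xy}X^{xy}$ is
$$\sum_{j\ne i,k}\big[\lambda_{ij}(f_{jk}-f_{ik})+\lambda_{kj}(f_{ij}-f_{ik})\big]=(\Lambda F+F\Lambda)_{ik}-(r_i+r_k-2\lambda_{ik})f_{ik}.\tag{2}$$
We put $p=\theta/(n-1)$ and
$$Z(\Lambda)=F-p(J-I)+X,\qquad \operatorname{def}(\Lambda)=\frac{|\Lambda W+W\Lambda-E|+|RW+WR-W|}{n}.$$

**Lemma 1.** *We have $\gamma(F)=\min_\Lambda|Z(\Lambda)|/(4m)$. Moreover, for every weighting,*
$$\gamma(F)\le\tfrac12\operatorname{def}(\Lambda)+\max_{i,j}\lambda_{ij}+\frac1{2n}.$$

**Proof.** The number $m\gamma(F)$ is the value of a linear program: maximize $\sum_{i<k}(f_{ik}-p)d_{ik}$ subject to $0\le d_{ik}\le1$ and $\delta_{ij}\ge0$. It is feasible and bounded. Dualizing the constraints $\delta_{ij}\ge0$ gives
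$$m\gamma(F)=\min_\Lambda\ \max_{0\le d_{ik}\le1}\ \sum_{i<k}Z(\Lambda)_{ik}d_{ik}.$$
The matrix $Z(\Lambda)$ is symmetric, with zero diagonal and zero sum, so the inner maximum is $|Z(\Lambda)|/4$. By (2),
$$|Z(\Lambda)|\le n\theta\operatorname{def}(\Lambda)+4m\max_{i,j}\lambda_{ij}+\theta,$$
where the last term accounts for replacing $p$ by $\theta/n$. □

For a rooted tree $T$, let $T_1,\dots,T_k$ be the subtrees rooted at the children of the root. Define the vector
$$h_T=(Ah_{T_1})\cdots(Ah_{T_k}),$$
where products are coordinatewise and the empty product is $\mathbf 1$. The mean of $h_T$ is $t(T,F)$. If $\Delta\le\kappa\theta$, then $\|h_T\|_\infty\le(\kappa+1)^{e(T)}$.

Let $\Omega$ be the product, over all rooted trees $T$, of the intervals $|x_T|\le(\kappa+1)^{e(T)+1}$. This space is compact and metrizable, and the polynomials in the coordinates are uniformly dense in its continuous functions. Map vertex $i$ to the point $\phi(i)$ with coordinates $x_T=(Ah_T)_i$. Let $\mu_n$ be the law of $\phi(i)$ for a uniform vertex $i$.

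The monomials are exactly the products $g_T=x_{T_1}\cdots x_{T_k}$, and $g_T\circ\phi=h_T$. Define a linear map on polynomials by $\mathcal Ag_T=x_T$. Then
$$A(g\circ\phi)=(\mathcal Ag)\circ\phi\quad\text{for every polynomial }g.\tag{3}$$
Finally, define an involution of $\Omega$ by $(\sigma x)_T=(-1)^{e(T)+1}x_T$. It satisfies $g_T\circ\sigma=(-1)^{e(T)}g_T$.

**Lemma 2.** *Under the hypotheses of Theorem 1(a), there is a subsequence along which $\mu_n$ converges weakly to a $\sigma$-invariant measure $\mu$. There is also a symmetric measurable function $\alpha:\Omega^2\to[-1,1]$ such that, almost everywhere and for every polynomial $g$,*
$$\alpha(\sigma x,\sigma y)=-\alpha(x,y),\qquad(\mathcal Ag)(x)=\int\alpha(x,y)g(y)\,d\mu(y).$$

**Proof.** Let $\nu_n$ be the law of $(\phi(i),\phi(j))$ for a uniform ordered pair of adjacent vertices. Take a subsequence with $\mu_n\to\mu$ and $\nu_n\to\nu$. The integral $\int g_T\,d\mu$ vanishes for odd $T$, so $\mu$ is $\sigma$-invariant.

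For rooted trees $T,U$ we have
$$\int g_T(x)g_U(y)\,d(\nu_n-\mu_n\otimes\mu_n)=\frac1n h_T^{\top}Ah_U=\int g_T\,\mathcal Ag_U\,d\mu_n.\tag{4}$$
This is the centered density of the tree obtained by joining the two roots. It tends to $0$ when $e(T)+e(U)$ is even. Hence $\sigma\times\sigma$ sends the signed measure $\nu-\mu\otimes\mu$ to its negative, that is,
$$\nu+(\sigma\times\sigma)_*\nu=2\,\mu\otimes\mu.$$
Both terms on the left are nonnegative. So $\nu$ has a symmetric density $1+\alpha\in[0,2]$ with respect to $\mu\otimes\mu$, and $\alpha$ changes sign under $\sigma\times\sigma$. The last assertion follows from (4) in the limit, since polynomials are dense in $L^2(\mu)$. □

**Proof of Theorem 1(a).** Lemma 2 applies to every subsequence, so it suffices to work along the subsequence that it provides. On $L^2(\mu)$, let $\hat\alpha$ be the Hilbert–Schmidt operator with kernel $\alpha$, and let $Ug=g\circ\sigma$. Then $\|\hat\alpha\|\le1$ and $U\hat\alpha=-\hat\alpha U$.

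Fix $\varepsilon>0$. Take increasingly fine finite Borel partitions, each permuted by $\sigma$, which generate the Borel sets. Their conditional expectations converge strongly to the identity. So one of them, $P$, satisfies $\|P\hat\alpha-\hat\alpha P\|_{\rm HS}\le\varepsilon$. The operator $UP$ has a bounded, nonnegative, symmetric kernel $k_0$ with row integrals $1$, and
$$\|UP\hat\alpha+\hat\alpha UP\|_{\rm HS}=\|U(P\hat\alpha-\hat\alpha P)\|_{\rm HS}\le\varepsilon.$$

Choose a symmetric polynomial $k$, nonnegative on $\Omega^2$, with $\|k-k_0\|_2\le\varepsilon$. For this, first approximate $k_0$ by a positive symmetric continuous function, and then approximate that function uniformly. Let $\ell$ be the sum of the two polynomials obtained by applying $\mathcal A$ to $k$ in its first and in its second variable. By Lemma 2, $\|\ell\|_2\le3\varepsilon$.

Put $\lambda_{ij}=k(\phi(i),\phi(j))/(2n)$. By (3), the entries of $\Lambda A+A\Lambda$ are $\ell(\phi(i),\phi(j))/(2n)$. Weak convergence gives
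$$\lim\frac1n|\Lambda A+A\Lambda|=\frac12\|\ell\|_1\le\frac32\varepsilon,\qquad\lim\frac1n\sum_i|2r_i-1|\le\|k-k_0\|_1\le\varepsilon.$$
The matrix $\Lambda E+E\Lambda-E$ has entries $(r_i+r_j-1)/n$, and $RW+WR-W$ has entries $(r_i+r_j-1)W_{ij}$. Hence
$$\operatorname{def}(\Lambda)\le\frac1n|\Lambda A+A\Lambda|+\frac{1+\kappa}n\sum_i|2r_i-1|\le(\kappa+3)\varepsilon+o(1).$$
Since $\max\lambda_{ij}=O(1/n)$ and $\varepsilon$ is arbitrary, Lemma 1 gives $\gamma(F)\to0$. □

For the lower bound we must control every weighting, including very uneven ones. The next lemma is the only place where $\Delta=o(\sqrt n)$ is used.

**Lemma 3.** *If $\Delta=o(\sqrt n)$ and $\gamma(F)\to0$, there are weightings with all $r_i\le2$ and $\operatorname{def}(\Lambda)\to0$.*

**Proof.** By Lemma 1, choose $\Lambda$ with zero diagonal and $|Z(\Lambda)|=o(m)$. Each $X^{ij}$ is nonpositive on the edges of $F$ and nonnegative elsewhere. So there is no cancellation in $X$. Write $X=X_+-X_-$, where $X_-$ is supported on the edges and $X_+$ off them. Since $p\to0$,
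$$|X_+-\theta E|=o(m),\qquad|X_--F|=o(m).\tag{5}$$

We first discard the exchanges of vertices with many common neighbors. Let $\eta=\Delta/\sqrt n$, and let $\omega_{ij}$ be the size of the intersection of the closed neighborhoods of $i$ and $j$. Call distinct $i,j$ *close* if $\omega_{ij}>\eta(F_i+F_j)$. An isolated vertex is close to no vertex. For any other $j$,
$$\sum_i\omega_{ij}\le(F_j+1)(\Delta+1)\le4F_j\Delta,$$
so $j$ is close to at most $4\Delta/\eta$ vertices.

An edge created by exchanging $i$ and $j$ joins one of them to a neighbor of the other. Thus the close pairs contribute to at most $8n\Delta^2/\eta=8\eta n^2$ entries of $X_+$. By (5), these entries sum to $o(m)$. Each exchange removes as many edges as it creates, so the close pairs also contribute $o(m)$ to $s(X_-)$. We set their weights to zero, and (5) remains true.

Entrywise, $X_+\le\Lambda F+F\Lambda$ and $X_-\le RF+FR$. Both right-hand sides have sum $2\sum_{i<j}\lambda_{ij}(F_i+F_j)$. A remaining exchange creates, and removes, at least
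$$F_i+F_j-2\omega_{ij}\ge(1-2\eta)(F_i+F_j)$$
edges. Since $s(X_\pm)=O(m)$, both inequalities have total slack $O(\eta m)$. Therefore
$$|\Lambda F+F\Lambda-\theta E|=o(m),\qquad|RF+FR-F|=o(m).\tag{6}$$

It remains to deal with $B=\{i:r_i>2\}$. Let $u$ be its indicator vector. For $k\in B$ we have $r_i+r_k\le2(r_i+r_k-1)$, so (6) gives
$$r^{\top}Fu+\sum_{k\in B}r_kF_k=o(m).$$
As $\Lambda u\le r$, we get $u^{\top}(\Lambda F+F\Lambda)u=o(m)$. By (6), $\theta|B|^2/n=o(m)$, so $|B|=o(n)$. Using (6) again, $u^{\top}\Lambda F\mathbf 1\le\theta|B|+o(m)=o(m)$. Altogether,
$$\sum_{k\in B}\sum_j\lambda_{kj}(F_k+F_j)=o(m).$$
So (6) survives when the rows and columns of $\Lambda$ indexed by $B$ are set to zero. Dividing by $n\theta$ finishes the proof. □

We now turn these approximate identities into exact ones. Assume the hypotheses of Theorem 1(b), take the weightings of Lemma 3, and fix a nonprincipal ultrafilter $\mathcal U$ on the indices of the sequence. Let $\mathcal B$ be the algebra of uniformly bounded sequences of vectors, one vector for each graph. Put
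$$\langle g,h\rangle=\lim_{\mathcal U}\frac1n\sum_ig_ih_i.$$
The elements of norm zero form an ideal. We factor it out and complete, obtaining a Hilbert space $H$.

A sequence of matrices $M$ with uniformly bounded absolute row and column sums preserves $\mathcal B$ and defines a bounded operator on $H$. If $|M|=o(n)$, this operator is zero: for $g\in\mathcal B$, the vector $Mg$ is bounded and its mean absolute value tends to $0$. Thus $W$, $E$, $\Lambda$, $R$ and $S=I-2R$ define bounded self-adjoint operators, with $\|W\|\le\kappa$ and
$$\Lambda W+W\Lambda=E,\qquad SW+WS=0,\qquad\Lambda\mathbf 1=R\mathbf 1.\tag{7}$$

If $S$ were zero, $2\Lambda$ would be a doubly stochastic operator intertwining $A$ and $-A$. But $S$ need not vanish, for example when $F$ is bipartite. The following lemma gets around this. Its proof is an instance of the principle that a trace-class commutator of a self-adjoint operator and a compact operator has trace zero [9].

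**Lemma 4.** *Let $v=S\mathbf 1$. Then $\langle\mathbf 1,W^jv\rangle=0$ for every $j\ge0$.*

**Proof.** Apply Gram–Schmidt orthonormalization to $\mathbf 1,W\mathbf 1,W^2\mathbf 1,\dots$. This gives $u_0=\mathbf 1,u_1,\dots$ in $\mathcal B$, with
$$Wu_k=b_{k-1}u_{k-1}+c_ku_k+b_ku_{k+1},\qquad b_{-1}=0,\quad|b_k|\le\kappa.$$

Let $Q$ be the entrywise minimum of the matrices $W\Lambda$ and $E$. Since $\Lambda W$ is nonnegative,
$$|W\Lambda-Q|\le|\Lambda W+W\Lambda-E|=o(n).$$
So $Q=W\Lambda$ on $H$. The matrices $Q$ have Frobenius norm at most $1$, and the Gram matrices of $u_0,\dots,u_N$ tend to the identity along $\mathcal U$. Hence
$$\sum_k\|W\Lambda u_k\|^2\le1.\tag{8}$$

Let $j\ge1$ and $Y=\Lambda W^jS$. By (7), $WY-YW=EW^jS$. We sum the diagonal entries of this identity over $u_0,\dots,u_N$. One side telescopes, and on the other $Eu_k=0$ for $k\ge1$. This gives
$$\langle\mathbf 1,W^jv\rangle=b_N\big(\langle u_{N+1},Yu_N\rangle-\langle u_N,Yu_{N+1}\rangle\big).$$
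If the orthonormalization stops at $u_N$, then $b_N=0$. Otherwise the right side tends to $0$ by (8), because $|\langle u_k,Yu_l\rangle|\le\|W\Lambda u_k\|\,\|W^{j-1}S\|$. This proves the lemma for $j\ge1$.

Let $z$ be the projection of $\mathbf 1$ on $\ker W$. By (7),
$$\|z\|^4=\langle z,Ez\rangle=2\langle\Lambda z,Wz\rangle=0.$$
So $(I-W^2/\kappa^2)^N\mathbf 1\to0$ as $N\to\infty$, by the spectral theorem. By the cases $j\ge1$, the inner product of this vector with $v$ is $\langle\mathbf 1,v\rangle$ for every $N$. Hence $\langle\mathbf 1,v\rangle=0$. □

**Proof of Theorem 1(b).** Put $K=S+2\Lambda$, so that
$$I-K=2(R-\Lambda),\qquad I+K=2(R+\Lambda)+2S.\tag{9}$$
By (7), $K\mathbf 1=\mathbf 1$ and $KW+WK=2E=KE+EK$. Hence $KA=-AK$.

Call $h\in\mathcal B$ *even* if $(R-\Lambda)h=0$, and *odd* if $(R+\Lambda)h=0$ and $Sh=0$. The operators $R\pm\Lambda$ are positive semidefinite, since
$$2\langle h,(R\pm\Lambda)h\rangle=\lim_{\mathcal U}\frac1n\sum_{i,j}\lambda_{ij}(h_i\pm h_j)^2.$$
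For signs $\xi,\zeta$ we have
$$|g_ih_i-\xi\zeta g_jh_j|\le\|h\|_\infty|g_i-\xi g_j|+\|g\|_\infty|h_i-\zeta h_j|.$$
Also $S(gh)=g\,Sh$, because $S$ is diagonal. It follows that parities add under products.

Next we examine the action of $A$. If $g$ is odd, then $Kg=-g$, so $KAg=Ag$ and $Ag$ is even. If $g$ is even, then $h=Ag$ satisfies $Kh=-h$, which by (9) means $(R+\Lambda)h=-Sh$. By positive semidefiniteness,
$$\text{if $g$ is even and }\langle Ag,SAg\rangle=0,\text{ then $Ag$ is odd.}\tag{10}$$

Take $g=\mathbf 1$. Then $A\mathbf 1=(W-I)\mathbf 1$ and $SA\mathbf 1=-(W+I)v$. Their inner product is $\langle\mathbf 1,(I-W^2)v\rangle$, which vanishes by Lemma 4. So $A\mathbf 1$ is odd. In particular $SA\mathbf 1=0$, that is, $Wv=-v$.

Let $\mathcal C$ be the set of $h\in\mathcal B$ such that $Sh=cv$ for some real $c$. It contains $\mathbf 1$ and is closed under products. It is also closed under $A$, because
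$$SAh=-WSh-\langle\mathbf 1,h\rangle v=(c-\langle\mathbf 1,h\rangle)v.$$
For $h\in\mathcal C$, Lemma 4 gives
$$\langle h,Sh\rangle=c\langle Sh,\mathbf 1\rangle=c^2\langle v,\mathbf 1\rangle=0.$$
So the extra condition in (10) holds for all $g\in\mathcal C$, and $A$ reverses parity on $\mathcal C$.

By induction, each $h_T$ belongs to $\mathcal C$ and has the parity of $e(T)$. For odd $T$ we have $Kh_T=-h_T$ and $K\mathbf 1=\mathbf 1$, whence
$$\lim_{\mathcal U}t(T,F)=\langle\mathbf 1,h_T\rangle=0.$$
Since $\mathcal U$ was arbitrary, $t(T,F)\to0$. □

**Proof of Theorem 2.** Let $F^*$ be the exact realization which contains $F$. Put
$$\lambda_{ij}=\frac{w}{2w_an}\quad\text{for }i\in V_a,\ j\in V_{a'},\tag{11}$$
and $\lambda_{ij}=0$ otherwise. This is a weighting with all $r_i=1/2$. For $i\in V_a$ and $k\in V_b$,
$$(F^*\Lambda+\Lambda F^*)_{ik}=\frac w{2n}\Big(\frac{q_{ab'}}{w_b}+\frac{q_{ba'}}{w_a}\Big)=\frac w{2n}\cdot\frac{q_{ab'}+q_{a'b}}{w_b}=\frac wn.\tag{12}$$
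The entries of $F\Lambda+\Lambda F$ are no larger. At a local minimum, (1) and (2) therefore give
$$0\le\sum_{i<j}\lambda_{ij}\delta_{ij}\le\frac w{2n}s(D)-\Big(1-\frac w{w_*n}\Big)C_{\rm loc}.$$
Substitute $s(D)=2(n-1)C_{\rm AV}/\theta$. □

**Proof of Theorem 3.** In each direction it is enough to show that every subsequence has a further subsequence satisfying the conclusion.

Suppose that the errors tend to $0$. We may assume that the pattern is fixed, and then $\theta\to w$. The weighting (11) has $r_i=1/2+o(1)$ uniformly. Identity (12) holds for $F$ whenever $i$ and $k$ are not exceptional, and the other $o(n^2)$ entries are $O(1/n)$. So $\operatorname{def}(\Lambda)\to0$, and Lemma 1 gives $\gamma(F)\to0$.

Conversely, suppose that $\gamma(F)\to0$. Let $d_{ij}=1$ when at least one of $i,j$ is not isolated, and $d_{ij}=0$ otherwise. The identity and all its neighbors cost $m$, while $C_{\rm AV}\le2\theta m$. So $\gamma(F)\ge1-2\theta$, and $\theta$ stays away from $0$. Theorem 1(b) now applies. We take $\mu$ and $\alpha$ from Lemma 2, and assume that $\theta$ tends to a real number $w\in(0,\Delta_0]$.

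Define a bounded operator on $L^1(\mu)$ by
$$(\Phi g)(x)=w\int(1+\alpha(x,y))g(y)\,d\mu(y).$$
For a polynomial $g$, (3) gives
$$F(g\circ\phi)=\theta\Big(\mathcal Ag+\int g\,d\mu_n\Big)\circ\phi.\tag{13}$$
Let $\tau(y)$ be the distance from $y$ to the nearest integer. Since $\tau$ is subadditive, $\sum_i\tau((Fh)_i)\le\Delta_0\sum_i\tau(h_i)$ for every vector $h$. Passing to the limit with (13), we obtain
$$\int\tau(\Phi g)\,d\mu\le\Delta_0\int\tau(g)\,d\mu.$$
By continuity this holds for all $g\in L^1(\mu)$. So $\Phi1_B$ is integer-valued almost everywhere, for every Borel set $B$. Moreover, almost everywhere,
$$(\Phi1_B)(x)+(\Phi1_{\sigma B})(\sigma x)=2w\mu(B).$$
Thus $2w\mu(B)$ is always an integer, and $\mu$ has a finite support $\mathcal I$.

For $a,b\in\mathcal I$, put
$$a'=\sigma a,\qquad w_a=w\mu(\{a\}),\qquad q_{ab}=(\Phi1_{\{b\}})(a)=(1+\alpha(a,b))w_b.$$
The $q_{ab}$ are nonnegative integers, and both equations of a mirror pattern hold. Also $\alpha(a,a')=-\alpha(a',a)=-\alpha(a,a')$, so $\alpha(a,a')=0$. Hence $w_a=q_{aa'}$ is an integer, and we have a mirror pattern of degree $w$.

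Fix a metric on $\Omega$, and put $i$ in $V_a$ if $a$ is the point of $\mathcal I$ nearest to $\phi(i)$, breaking ties arbitrarily. By weak convergence, $|V_a|/n\to w_a/w$, and
$$\Big\|g\circ\phi-\sum_ag(a)1_{V_a}\Big\|_1=o(n)$$
for every polynomial $g$. Choose $g$ equal to $1$ at $b$ and to $0$ at the other points of $\mathcal I$. Applying this estimate to $g$ and to $\mathcal Ag$ in (13) gives
$$\Big\|F1_{V_b}-\sum_aq_{ab}1_{V_a}\Big\|_1=o(n).$$
This vector has integer entries, so only $o(n)$ of them are nonzero. □

**Proof of Corollary 1.** Otherwise there is a sequence of such graphs with $\gamma(F)\to0$. By Theorem 3, a subsequence realizes one fixed pattern with error $o(1)$. Then $\theta$ tends to the degree of that pattern, which is a positive integer. □

Both restrictions on the degrees in Theorem 1(b) are needed.

**Proposition 1.** *There are sequences of graphs with $\gamma(F)\to0$ and $t(K_{1,3},F)\not\to0$ of each of the following kinds:* (i) *$\Delta/\theta$ is bounded and $\Delta=O(\sqrt n)$;* (ii) *$\Delta=o(\sqrt n)$.*

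**Proof.** (i) Take $q$ groups $G_1,\dots,G_q$ of $3q$ vertices each, so $n=3q^2$. Choose distinct vertices $v_{ab}\in G_a$, for $a\ne b$, and join $v_{ab}$ to all of $G_b$. The chosen vertices form a fraction $1/3+o(1)$ and have degree $4q-2$. The others have degree $q-1$. Hence $\theta\sim2q$ and
$$t(K_{1,3},F)\to\tfrac13+\tfrac23\big(-\tfrac12\big)^3=\tfrac14.$$

Let $B_{ik}=1$ if $i=v_{ab}$ and $k\in G_b$ for some $a\ne b$, and $B_{ik}=0$ otherwise. Then $B+B^{\top}-F$ is the adjacency matrix of the matching $\{v_{ab}v_{ba}\}$. Within a group, the columns of $B$ are equal and the entries of $B$ vanish. So, for distances in $[0,1]$ and $i,j$ in the same group, (1) gives at a local minimum
$$0\le\delta_{ij}\le\sum_k(B_{ik}-B_{jk})(d_{jk}-d_{ik})+2.$$
Sum over all such ordered pairs, use $\sum_{i\in G_a}B_{ik}\le1$, and divide by $6q$. This yields
$$C_{\rm loc}\le\sum_{i,k}B_{ik}d_{ik}\le\frac{s(D)}{3q}+n=(1+o(1))C_{\rm AV}+o(m).$$
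Since $C_{\rm AV}\le m$, we get $\gamma(F)\to0$.

(ii) Take disjoint stars with $l$ leaves each, where $l\to\infty$ and $l=o(\sqrt n)$. Then $\theta\to2$ and $t(K_{1,3},F)\to\infty$. Give weight $1/n$ to every pair consisting of a center and a leaf, and weight $0$ to the other pairs. We have $r_i+r_k=1$ on every edge. Hence $RW+WR=W$ and $s(\Lambda W+W\Lambda)=n$. On the $(1-o(1))n^2$ pairs of leaves, $\Lambda W+W\Lambda$ equals $2/(\theta n)$, so its other entries sum to $o(n)$. Thus $\operatorname{def}(\Lambda)\to0$, and Lemma 1 applies. □

**Remark 1.** Replacing $D$ by $J-I-D$ exchanges local minima and local maxima. So Theorems 1 and 3 also decide, under the same hypotheses, when local maxima are asymptotically no worse than average in the maximization problem.

## 3. Applications

### 3.1. Spanning trees of prescribed shape

When $F$ is a tree, the QAP asks for a shortest spanning tree isomorphic to $F$. A path gives the open traveling salesman problem. A *comb* is a path with one new leaf attached to each vertex.

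**Proposition 2.** *For a sequence of trees of bounded degree, $\gamma(F)\to0$ if and only if each tree satisfies one of the following conditions, with $o(n)$ exceptional vertices:*

(i) *every vertex has degree $2$;*

(ii) *every vertex is a leaf, or has degree $3$ and is adjacent to exactly one leaf.*

**Proof.** Since $\theta\to2$, only patterns of degree $2$ matter in Theorem 3. If the involution is trivial, then $q_{ab}=w_b$ and all prescribed degrees are $2$. Otherwise there are two classes, exchanged by the involution, with $w_1=w_2=1$, $q_{12}=q_{21}=1$ and $q_{11}+q_{22}=2$. The case $q_{11}=1$ gives (i), and the other two cases give (ii).

Conversely, under (i) the tree realizes the one-class pattern with error $o(1)$. Under (ii), let $V_2$ be the set of leaves and $V_1$ its complement. Counting the edges between them gives $|V_1|=|V_2|+o(n)$. So the pattern with $q_{11}=2$ is realized with error $o(1)$. □

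The bound of [1] depends on $F$ only through its degree sequence. The next example shows that the degree sequence does not determine whether the guarantee holds.

**Proposition 3.** *For $n=2^{h+1}$ with $h\ge3$, there are two trees on $n$ vertices with the same degree sequence and the following properties. For the first, $C_{\rm loc}\le\frac n{n-2}C_{\rm AV}$ for every nonnegative $D$ and every local minimum. For the second, some nonnegative $D$ has a local minimum with $C_{\rm loc}=(8/7+o(1))C_{\rm AV}$.*

**Proof.** The first tree is the comb. Closing its path into a cycle gives an exact realization of the pattern with $q_{11}=2$ above. Apply Theorem 2 with $w=2$, $w_*=1$ and $\theta=2(n-1)/n$.

The second is the complete binary tree with $2^h$ leaves, with one edge at the root subdivided. Both trees have $n/2$ leaves, two vertices of degree $2$, and $n/2-2$ vertices of degree $3$. For $i\neq j$, put
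$$d_{ij}=\begin{cases}0&\text{if $i$ and $j$ are leaves with different parents,}\\3&\text{if $i$ and $j$ are both parents of leaves,}\\1&\text{otherwise.}\end{cases}$$
Under the identity every edge has length $1$. An exchange creates an edge of length $0$ only if it exchanges a leaf with a parent of leaves other than its own parent. In that case two edges get length $0$ and one gets length $3$, so the cost is unchanged. Hence the identity is a local minimum of cost $m$. The mean distance tends to $1-\frac14+\frac2{16}=\frac78$. □

### 3.2. The Minimum Linear Arrangement Problem

Here $f_{ij}=|i-j|$, and $D$ holds the edge weights of a graph to be laid out on a line. The bound of [1] gives $C_{\rm loc}\le\frac32C_{\rm AV}$. Theorem 1 does not cover this dense weighted matrix. Still, one odd tree, the path with three edges, yields an explicit bad instance.

**Proposition 4.** *There are linear arrangement instances with nonnegative edge weights which have a local minimum with $C_{\rm loc}=(141/133+o(1))C_{\rm AV}$.*

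**Proof.** Let $a=A\mathbf 1$ and $b=Aa$. The vector $a$ has mean $0$, so $Fa=\theta b$. For $i\ne j$ put
$$d_{ij}=a_ia_j-b_i-b_j-\frac{n^2}{\theta^2}f_{ij}+c,$$
where $c$ makes the smallest of these numbers zero. We have
$$\sum_{k\ne i,j}(f_{ik}-f_{jk})=\theta(a_i-a_j),\qquad\sum_{k\ne i,j}(f_{ik}-f_{jk})a_k=\theta(b_i-b_j)+f_{ij}(a_i-a_j).$$
Substituting in (1) gives
$$\delta_{ij}=-f_{ij}(a_i-a_j)^2+\frac{n^2}{\theta^2}\sum_{k\ne i,j}(f_{ik}-f_{jk})^2.$$
This is nonnegative, by the first identity, the Cauchy–Schwarz inequality and $f_{ij}\le n$. So the identity permutation is a local minimum.

Let $\beta$ be the mean of $b$, and let $t=a^{\top}b/n$, the centered density of the three-edge path. Since $\theta\sim n^2/3$, we have $n^2f_{ij}/\theta^2=O(1/n)$. Therefore
$$C_{\rm loc}/m=c-2\beta-t+o(1),\qquad C_{\rm AV}/m=c-2\beta+o(1).$$
Put $y_i=(i/n)(1-i/n)$. Riemann sums give, uniformly in $i$,
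$$a_i=\tfrac12-3y_i+o(1),\qquad b_i=\tfrac32y_i^2+o(1).$$
The means of $y_i^2$ and $y_i^3$ tend to $1/30$ and $1/140$. Hence $\beta\to1/20$ and $t\to-1/140$.

The function $(\frac12-3y)(\frac12-3z)-\frac32(y^2+z^2)$ is concave in each variable. Its minimum on $[0,\frac14]^2$ is therefore at a corner, and equals $-7/32$. So $c\to7/32$ and $c-2\beta\to19/160$. The ratio tends to $1+\frac{160}{19\cdot140}=\frac{141}{133}$. □

## 4. Conclusions

For unweighted flow graphs with $\Delta=O(\theta)$ and $\Delta=o(\sqrt n)$, and for distances in $[1,2]$, we have identified the problems whose 2-exchange local minima are asymptotically no worse than average. Within this class they form the first level of the hierarchy proposed in [1]. For bounded degrees, mirror patterns are the only asymptotic extension of the regularity hypothesis.

Three questions remain open. The constant $\delta$ of Corollary 1 comes from a compactness argument, and we have no explicit value for it. For graphs that realize a pattern only approximately, we have not determined when $C_{\rm loc}\le(1+o(1))C_{\rm AV}$ holds over all nonnegative distances. Finally, from degree $\sqrt n$ on, and with $\Delta=O(\theta)$, the odd-tree condition is still sufficient but no longer necessary, and we do not know the right criterion.
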